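# SHARP FINITE SAMPLE LIMITS ON THE GAIN FROM A FULL WINDOW WIDTH MATRIX FOR SYMMETRIC DENSITIES

Claude

*Autonomous unpublished manuscript*

When a smooth $d$-variate density has a group of orthogonal symmetries, asymptotic error analysis says that the window width matrix of a kernel estimator may as well share them. For the exact mean integrated squared error (MISE) this is false, and we determine by how much, for the normal kernel and $d\ge2$. For every sample size and every square integrable density that is symmetric in each coordinate, a full matrix improves on the best diagonal matrix by a factor of at most 2. This constant is sharp in every dimension. For an arbitrary closed group the largest possible factor is at most $d$, and we characterize the groups for which it equals $d$. They include the coordinate permutations. In the plane we find the factor for every closed group. Each of these sharp constants that exceeds one is approached by normal mixtures having asymptotic relative efficiency exactly one, even if the restricted estimator is given any fixed multiple of the sample size.

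KEYWORDS: Density estimation, exact mean integrated squared error, martingale inequality, normal mixture, symmetry breaking, window width matrix.

## 1. INTRODUCTION

The general $d$-variate kernel density estimator has $\frac12d(d+1)$ smoothing parameters, so it is useful to know when most of them can be discarded. Wand (1992) approached this question through the asymptotic relative efficiency (ARE) of full and diagonal window width matrices. In his trivariate normal mixture example the ARE rises from 0.40 to 0.96 as one component is turned until the correlations of the two components nearly cancel. If the cancellation is exact, in the sense that the density is symmetric in each coordinate, then the ARE is one. Wand also gave the exact MISE for normal mixtures and suggested its use for finite sample comparisons.

Wand & Jones (1993) compared parameterizations for a collection of bivariate normal mixtures. Later work has provided selectors of the full matrix (e.g. Duong & Hazelton, 2003) and a data-based choice of parameterization (Chacón, 2009); see Chacón & Duong (2018) for a survey. Marron & Wand (1992) showed that the exact MISE can differ greatly from its asymptotic approximation, and can have several local minima. Its minimizer therefore has no evident reason to share the symmetries of the density. We know of no earlier bound on the resulting loss that holds for all symmetric densities and all sample sizes.

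The purpose of this article is to find the best such bounds for the normal kernel. Let $P$ be the largest factor by which a full matrix can reduce the MISE below that of every matrix sharing the symmetries, over all sample sizes and all square integrable densities with those symmetries. For $d\ge2$ we obtain the following values.

| Symmetry of the density | Matrices sharing it | $P$ |
|---|---|---|
| Sign changes of the coordinates | diagonal | $2$ |
| Permutations of the coordinates | equal variances and equal correlations | $d$ |
| Permutations and sign changes | $h^2I$ | $d$ |
| Rotation of the plane through $\pi/k$, $k\ge2$ | $h^2I$ | $k/(k-1)$ |
| All rotations | $h^2I$ | $1$ |
| Any closed orthogonal group | invariant | at most $d$ |

The upper bound in the first line also applies to densities with independent coordinates, symmetric or not. It rests on an inequality for sums of vectors with random signs. The nearest result known to us says that the squared length of such a sum reaches its mean with probability greater than 0.035 (Dvořák & Klein, 2022, Proposition 7.1). Used in our argument, it would give a factor of about 29. To reach 2 we measure the vectors by their Gram–Schmidt lengths and construct a special function, in the manner of Burkholder (1984).

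Section 2 sets up the exact and asymptotic errors. Lower bounds for the MISE of a full matrix are given in Section 3 and shown to be sharp in Section 4. Section 5 treats a two-component example, and Section 6 discusses other kernels and parameterizations. Proofs are in the appendix.

## 2. SYMMETRY AND THE WINDOW WIDTH MATRIX

Let $X_1,\dots,X_n$ be independent with square integrable density $f$ on $\mathbb R^d$, $d\ge2$, and characteristic function $\varphi$. Write $\phi_H$ for the $N(0,H)$ density. We study

$$\hat f(x;H)=n^{-1}\sum_{i=1}^n\phi_H(x-X_i),$$

where $H$ is a nonrandom member of the class $\mathcal F$ of symmetric positive definite matrices. The determinant of $H$ is $|H|$ and its largest eigenvalue is $\|H\|$.

### 2.1. Exact Error

Put $\chi(s)=1-e^{-s/2}$, and let $Z$ be the difference of two independent observations from $f$. By Parseval's identity the MISE is

$$M_n(H)=E\int\{\hat f(x;H)-f(x)\}^2dx=B(H)+n^{-1}V(H),$$

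where

$$B(H)=(2\pi)^{-d}\int|\varphi(t)|^2\chi(t^THt)^2\,dt,\tag{2.1}$$

$$V(H)=(2\pi)^{-d}\int\{1-|\varphi(t)|^2\}e^{-t^THt}\,dt.\tag{2.2}$$

Since $V(H)=\phi_{2H}(0)-E\phi_{2H}(Z)$, we also have

$$V(H)=(4\pi)^{-d/2}|H|^{-1/2}E\chi(\tfrac12Z^TH^{-1}Z).\tag{2.3}$$

It follows from (2.2) that

$$0\le(4\pi)^{-d/2}|H|^{-1/2}-V(H)\le\int f^2.\tag{2.4}$$

Minimizing the combined integrand of (2.1) and (2.2) at each $t$, as in Watson & Leadbetter (1963), shows that $\inf_{\mathcal F}M_n>0$.

Let $G$ be a closed group of orthogonal $d\times d$ matrices, and put

$$\mathcal F_G=\{H\in\mathcal F:\ g^THg=H\text{ for all }g\in G\}.$$

We call $f$ *$G$-symmetric* if $|\varphi(gt)|=|\varphi(t)|$ for all $t$ and all $g\in G$. Equivalently, $gZ$ has the same distribution as $Z$. This holds in particular if $f$ is *$G$-invariant*, meaning that $f(gx)=f(x)$. Define

$$R_n(f)=\frac{\inf_{\mathcal F_G}M_n}{\inf_{\mathcal F}M_n},\qquad P(G)=\sup_{n,f}R_n(f),$$

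the supremum being over $n\ge1$ and square integrable $G$-symmetric $f$. We call $P(G)$ the *price* of $G$. Adjoining $-I$ to $G$ changes neither $\mathcal F_G$ nor the class of $G$-symmetric densities, so it does not change the price.

### 2.2. Asymptotic Error

If $f$ has square integrable second derivatives, the usual approximation to $M_n$ is

$$\mathrm{AMISE}(H)=n^{-1}(4\pi)^{-d/2}|H|^{-1/2}+\tfrac14(2\pi)^{-d}\int|\varphi(t)|^2(t^THt)^2dt.$$

Following Wand (1992), put

$$\mathrm{ARE}(\mathcal F:\mathcal F_G)=\Big\{\inf_{\mathcal F}\mathrm{AMISE}\Big/\inf_{\mathcal F_G}\mathrm{AMISE}\Big\}^{(d+4)/4}.$$

The next statement is a routine consequence of convexity.

**PROPOSITION 1.** If $f$ is $G$-symmetric and has square integrable second derivatives, then $\mathrm{ARE}(\mathcal F:\mathcal F_G)=1$ and $R_n(f)\to1$ as $n\to\infty$.

## 3. LOWER BOUNDS FOR MISE

Each result in this section compares an arbitrary $H$ with invariant matrices constructed from $H$ and the group alone. The constructions do not involve $f$ or $n$.

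### 3.1. Sign Changes

Let $G_\pm$ be the group of diagonal matrices with diagonal entries $\pm1$. Its invariant matrices form the diagonal class $\mathcal D$. Any density with independent coordinates is $G_\pm$-symmetric, because $Z$ then has independent symmetric coordinates.

**THEOREM 1.** Let $f$ be square integrable and $G_\pm$-symmetric. Write $H\in\mathcal F$ as $LDL^T$, where $D$ is diagonal and $L$ is lower triangular with unit diagonal. Then $B(H)\ge\frac12B(D)$ and $V(H)\ge\frac12V(D)$. In particular,

$$M_n(H)\ge\tfrac12M_n(D)\quad\text{for all }n.$$

Thus the $\frac12d(d-1)$ parameters in $L$ can together do no more than halve the error, however large $d$ is.

### 3.2. General Groups

**THEOREM 2.** Let $G$ be any closed orthogonal group. For each $H\in\mathcal F$ there is an $H_G\in\mathcal F_G$, with $|H_G|=|H|$, such that $B(H)\ge d^{-1}B(H_G)$ and $V(H)\ge d^{-1}V(H_G)$ for every square integrable $G$-symmetric $f$. In particular,

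$$M_n(H)\ge d^{-1}M_n(H_G)\quad\text{for all }n.$$

The matrix $H_G$ is the member of $\mathcal F_G$ nearest to $H$ in the affine invariant Riemannian metric.

### 3.3. Rotations

**THEOREM 3.** Let $f$ be square integrable, $H\in\mathcal F$ and $n\ge1$.

(a) If $|\varphi(t)|$ depends only on $\|t\|$, and $U$ is uniform on the unit sphere, then $M_n(H)=EM_n\{(U^THU)I\}$.

(b) Let $d=2$ and let $|\varphi|$ be unchanged by rotation through $\pi/k$, for an integer $k\ge2$. If $H$ has eigenvalues $\alpha\pm\beta$ with $\beta\ge0$, then

$$M_n(H)\ge k^{-1}\sum_{j=1}^{k-1}M_n(s_jI),\qquad s_j=\alpha+\beta\cos(j\pi/k).$$

Part (a) is elementary and may well be known. Part (b) says that one of $k-1$ explicit scalar matrices has MISE at most $k/(k-1)$ times that of $H$.

## 4. SHARPNESS OF THE BOUNDS

### 4.1. Densities for Which Symmetry Breaks

An invariant matrix that resolves a feature in one direction must resolve it in every equivalent direction. A full matrix can abandon some of these directions, and save a great deal of variance if the rest lie in a smaller subspace.

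**THEOREM 4.** Let $G$ be finite and contain $-I$. Let $\mathcal O$ be the orbit of a unit vector, let $u$ be a nonzero vector in the span of $\mathcal O$, and let $\delta$ be the proportion of points of $\mathcal O$ not orthogonal to $u$.

(a) There are a $G$-invariant density $f$, with $\int\|t\|^{2s}|\varphi(t)|^2dt<\infty$ for all $0\le s<2$, and sample sizes $n_j\to\infty$ and $N_j$ with $N_j/n_j\to\infty$, such that

$$\liminf_{j\to\infty}\frac{\inf_{\mathcal F_G}M_{N_j}}{\inf_{\mathcal F}M_{n_j}}\ge\frac1\delta.$$

(b) For every $r<1/\delta$ and every integer $\lambda\ge1$ there are a $G$-invariant finite normal mixture and an $n$ such that

$$\inf_{\mathcal F_G}M_{\lambda n}>r\inf_{\mathcal F}M_n.$$

Since $M_n$ decreases in $n$, part (a) shows that the two derivatives in Proposition 1 cannot in general be replaced by any smaller Sobolev order. When $\delta<1$, part (b) shows that there is no analogue of Theorems 1 and 2 for sample sizes. The loss in error is bounded, but the multiple of the sample size needed to make it up is not.

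### 4.2. Exact Prices

**THEOREM 5.** Let $d\ge2$ and let $G$ be a closed orthogonal group.

(a) $P(G_\pm)=2$.

(b) $P(G)\le d$, with equality if and only if $G$ permutes some set of $d$ mutually orthogonal lines through the origin transitively.

(c) If $G$ is transitive on the unit sphere then $P(G)=1$.

(d) Let $d=2$ and, without loss of generality, $-I\in G$. If $G$ is infinite or equals $\{\pm I\}$, then $P(G)=1$. If $G$ consists of $\pm I$ and two reflections, then $P(G)=2$. In all other cases $G$ contains exactly $2k$ rotations for some $k\ge2$, and $P(G)=k/(k-1)$.

## 5. EXAMPLE

The constant 2 is already approached by a bivariate analogue of Wand's example with perpendicular components. Consider

$$\tfrac12N(0,\Sigma_+)+\tfrac12N(0,\Sigma_-),\qquad\Sigma_\pm=\begin{bmatrix}1&\pm\rho\\ \pm\rho&1\end{bmatrix},\quad 0<\rho<1.$$

This density is $G_\pm$-invariant, so $\mathrm{ARE}(\mathcal F:\mathcal D)=1$. Its exact error is

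$$M_n(H)=(4\pi n)^{-1}|H|^{-1/2}+(1-n^{-1})\Omega(2H)-2\Omega(H)+\Omega(0),$$

where

$$\Omega(A)=\tfrac14\phi_{A+2\Sigma_+}(0)+\tfrac14\phi_{A+2\Sigma_-}(0)+\tfrac12\phi_{A+2I}(0).$$

With $\kappa=(1-\rho^2)^{-1/2}$ we have $8\pi\Omega(0)=\kappa+1$.

For diagonal $D$, each of the three determinants in $\Omega(D)$ is at least $2\operatorname{tr}D\ge4|D|^{1/2}$. Putting $y=|D|^{-1/4}$ gives $8\pi\Omega(D)\le2y$, and so

$$8\pi M_n(D)\ge2y^2/n-4y+\kappa+1\ge\kappa+1-2n.\tag{5.1}$$

Now take $H=c\Sigma_+$, which is fitted to one component only. The last two terms of $\Omega$ contribute negatively to $(1-n^{-1})\Omega(2H)-2\Omega(H)$. Hence

$$8\pi M_n(c\Sigma_+)\le1+\kappa\left\{1+\frac2{nc}+\frac{1-n^{-1}}{2c+2}-\frac2{c+2}\right\}.$$

The expression in braces is 0.57 for $(n,c)=(100,\frac12)$, and is below 0.518 for $(n,c)=(1000,\frac15)$. Thus $R_{100}>1.75$ and $R_{1000}>1.93$ when $\rho$ is close enough to one. Taking $c=n^{-1/3}$, and letting first $\rho\to1$ and then $n\to\infty$, gives the constant 2. The correlations involved are extreme, since (5.1) is useful only when $\kappa$ is large compared with $n$.

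An ARE close to one does not by itself limit the finite sample gain. For the single density $\phi_{\Sigma_+}$ the same calculation gives $4\pi M_n(D)\ge\kappa-n$. On the other hand $M_n(n^{-1/3}\Sigma_+)/\kappa$ is free of $\rho$ and tends to zero as $n\to\infty$. So the gain over $\mathcal D$ can be arbitrarily large. Now mix in $N(0,\sigma^2I)$ with weight $\sigma^2$, and let $\sigma\to0$. The new component has $L_2$ norm of order $\sigma$, so by (A.8) its effect on the gain at a fixed $n$ vanishes. Its second derivatives have norm of order $\sigma^{-1}$, so it dominates the bias term of the AMISE and the ARE tends to one.

## 6. OTHER KERNELS AND PARAMETERIZATIONS

### 6.1. Normal Scale Mixture Kernels

The proofs of Theorems 1 and 2 use only that the functions of the quadratic forms in (2.1) and (2.3) are built from concave nondecreasing functions vanishing at zero. For a spherically symmetric kernel $K$ with characteristic function $\varphi_K$, the corresponding functions are $1-\varphi_K(t)$ and $(K*K)(0)-(K*K)(z)$, regarded as functions of $\|t\|^2$ and $\|z\|^2$. Both have the required properties if $K$ is a square integrable scale mixture of spherical normal densities. Theorems 1 and 2 therefore hold for all such kernels. We make no claim for compactly supported kernels.

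### 6.2. Block Diagonal Matrices

Divide the coordinates into blocks, and suppose that the distribution of $Z$ is unchanged when the sign of any block is reversed. This holds if the blocks are independent. Lemma 2 of the appendix is stated for vectors, so Theorem 1 and its proof apply to the block factorization $H=LDL^T$. Block diagonal matrices then lose at most a factor 2.

We have not determined whether 2 can be lowered for the smaller class of densities with independent coordinates, nor the value of $P(G)$ for every group when $d\ge3$.

## APPENDIX

Inside an expectation, $g$ is a random element of $G$ with the Haar distribution. Since $\chi$ is concave and nondecreasing with $\chi(0)=0$,

$$\chi(\lambda s)\ge\min(\lambda,1)\chi(s),\qquad\lambda,s\ge0.\tag{A.1}$$

We have $t^THt\ge\|H\|(x^Tt)^2$ for a leading unit eigenvector $x$ of $H$. Also $|\varphi|\ge\frac12$ on a ball about the origin. Integrating over this ball and using (A.1) gives a constant $c_f>0$ such that

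$$B(H)\ge c_f\min(\|H\|,1)^2,\qquad H\in\mathcal F.\tag{A.2}$$

### Proof of Proposition 1

The AMISE is convex in $H$ and is unchanged by $H\mapsto g^THg$. Hence $\bar H=E(g^THg)\in\mathcal F_G$ satisfies $\mathrm{AMISE}(\bar H)\le\mathrm{AMISE}(H)$, and the ARE is one.

We have $|\chi(s)^2-s^2/4|\le Cs^2\min(s,1)$ for a constant $C$. By dominated convergence, $B(H)$ differs from the second term of the AMISE by $o(\|H\|^2)$ as $\|H\|\to0$. Together with (A.2) and (2.4), this shows that $M_n(H)/\mathrm{AMISE}(H)\to1$ as $\|H\|\to0$, uniformly in $n$.

Choose $H_n$ with $M_n(H_n)/\inf_{\mathcal F}M_n\to1$. Then $M_n(H_n)\to0$, so $\|\bar H_n\|\le\|H_n\|\to0$ by (A.2). It follows that $M_n(\bar H_n)\le\{1+o(1)\}M_n(H_n)$. ∎

### Proof of Theorem 1

We begin with a reduction that also serves for Theorem 2.

**LEMMA 1.** Let $H,J\in\mathcal F$ have equal determinants. Suppose that for every $x\ne0$ and both choices of the exponent,

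$$E\min\left\{\frac{(gx)^TH^{\pm1}(gx)}{x^TJ^{\pm1}x},\,1\right\}^2\ge c.$$

Then $B(H)\ge cB(J)$ and $V(H)\ge cV(J)$ for every square integrable $G$-symmetric $f$.

*Proof.* By symmetry we may replace $t$ by $gt$ in (2.1), replace $Z$ by $gZ$ in (2.3), and average over $g$. Now apply (A.1). For $V$, use also $\min(\lambda,1)\ge\min(\lambda,1)^2$. ∎

**LEMMA 2.** Let $\epsilon_1,\dots,\epsilon_m$ be independent symmetric random signs, and let $u_1,\dots,u_m$ be fixed vectors with $\sum\|u_j\|^2=1$. For each $j$ let $w_j$ be a vector of the same dimension as $u_j$ that depends only on $\epsilon_1,\dots,\epsilon_{j-1}$. Then $Q=\sum_j\|\epsilon_ju_j+w_j\|^2$ satisfies

$$E\min(Q,1)^2\ge\tfrac12.$$

*Proof.* For $r,\theta\ge0$ define

$$\Psi(r,\theta)=3\theta^{3/2}r-\tfrac32\sqrt3\,\theta^2.$$

For $c>0$, the maximum over $r$ of $3\theta^{3/2}r-cr^4$ is $\frac94\{3/(4c)\}^{1/3}\theta^2$. The coefficient of $\theta^2$ here is below 2.58 when $c=\frac12$ and below 2.05 when $c=1$. Since $\frac32\sqrt3>2.59$,

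$$\Psi(r,\theta)\le\tfrac12r^4,\qquad\Psi(r,1)\le r^4-\tfrac12.\tag{A.3}$$

Moreover, $s\mapsto\Psi\{(r^2+s)^{1/2},\theta+s\}$ is nondecreasing on $[0,\infty)$. Indeed, when the arguments have positive values $(r,\theta)$, the derivative is

$$\tfrac32\theta^{3/2}r^{-1}+\tfrac92\theta^{1/2}r-3\sqrt3\,\theta,$$

which is nonnegative by the arithmetic–geometric mean inequality.

Put

$$r_j=\Big(\sum_{i\le j}\|\epsilon_iu_i+w_i\|^2\Big)^{1/2},\qquad\theta_j=\sum_{i\le j}\|u_i\|^2,$$

with $r_0=\theta_0=0$. Then $r_j$ is the length of the vector $(r_{j-1},u_j+\epsilon_jw_j)$. Given the first $j-1$ signs, this vector has mean $(r_{j-1},u_j)$, so the conditional mean of $r_j$ is at least $(r_{j-1}^2+\|u_j\|^2)^{1/2}$. The function $\Psi$ is affine and nondecreasing in $r$. By the monotonicity just proved, $\Psi(r_j,\theta_j)$ is therefore a submartingale starting from zero.

Given the first $j$ signs, $r_{j+1}$ has two equally likely values, which may coincide. Let $\tau$ be the first $j\in\{0,\dots,m-1\}$ for which one of these values is at least 1, and put $\tau=m$ if there is no such $j$. Then $\tau$ is a stopping time and $r_\tau<1$.

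If $\tau<m$, then $Q\ge r_\tau^2$, and $Q\ge1$ with conditional probability at least $\frac12$. So the conditional mean of $\min(Q,1)^2$ is at least $\frac12+\frac12r_\tau^4$. If $\tau=m$, then $\theta_\tau=1$ and $\min(Q,1)^2=r_\tau^4$. In both cases (A.3) bounds the conditional mean below by $\frac12+\Psi(r_\tau,\theta_\tau)$. Optional stopping gives $E\Psi(r_\tau,\theta_\tau)\ge0$, which proves the lemma. ∎

To prove the theorem, write $g=\operatorname{diag}(\epsilon_1,\dots,\epsilon_d)$. Then

$$(gx)^TH^{-1}(gx)=\|D^{-1/2}L^{-1}gx\|^2=\sum_j(\epsilon_jD_{jj}^{-1/2}x_j+w_j)^2,$$

where $w_j$ depends only on the $\epsilon_i$ with $i<j$. Similarly,

$$(gx)^TH(gx)=\|D^{1/2}L^Tgx\|^2=\sum_j(\epsilon_jD_{jj}^{1/2}x_j+w_j')^2,$$

where $w_j'$ depends only on the $\epsilon_i$ with $i>j$. Divide these expressions by $x^TD^{-1}x$ and $x^TDx$ respectively. Lemma 2 applies to both, with the order of the indices reversed in the second. Since $|D|=|H|$, Lemma 1 applies with $J=D$ and $c=\frac12$. ∎

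### Proof of Theorem 2

We first show that

$$H=Se^AS,\qquad S\in\mathcal F_G,\quad A=A^T,\quad E(g^TAg)=0.\tag{A.4}$$

This is a case of the decomposition of Mostow (1955), and we include a short proof.

Minimize, over $J\in\mathcal F_G$, the sum of the squared logarithms of the eigenvalues of $J^{-1}H$. The sublevel sets are compact, so there is a minimizer $H_G$. Put $S=H_G^{1/2}$, which commutes with $G$, and $A=\log(S^{-1}HS^{-1})$.

Let $Y$ be symmetric and commute with $G$. Then $J_s=Se^{-sY}S$ lies in $\mathcal F_G$, and $J_s^{-1}H$ is similar to $e^{sY/2}e^Ae^{sY/2}$. The derivative of the criterion at $s=0$ is therefore

$$\operatorname{tr}\{Ae^{-A}(Ye^A+e^AY)\}=2\operatorname{tr}(AY),$$

and this must vanish. The choice $Y=E(g^TAg)$ gives $\operatorname{tr}(Y^2)=\operatorname{tr}(AY)=0$, which proves (A.4). Taking traces gives $\operatorname{tr}A=0$, so $|H_G|=|H|$.

**LEMMA 3.** Let $A$ be symmetric with $E(g^TAg)=0$, and let $v$ be a unit vector. Then $Q=(gv)^Te^A(gv)$ satisfies $E\min(Q,1)^2\ge1/d$.

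*Proof.* Jensen's inequality in an eigenbasis of $A$ gives $\log Q\ge(gv)^TA(gv)$. Hence $E\log Q\ge0$ and $EQ\ge1$.

Next we bound $Q$ from above, by an argument familiar from uncertainty inequalities on groups (cf. Meshulam, 1992). The matrix $\Gamma=E\{(gv)(gv)^T\}$ commutes with $G$, and its range contains the orbit of $v$. Let $\Gamma^+$ be its Moore–Penrose inverse. Then $(gv)^T\Gamma^+(gv)$ does not depend on $g$, so it equals its mean, which is $\operatorname{rank}\Gamma\le d$. By the Cauchy–Schwarz inequality, $d\Gamma-(gv)(gv)^T$ is nonnegative definite. Multiplying by $e^A$ and taking traces gives

$$Q\le\Lambda,\qquad\text{where }\Lambda=d\,EQ\ge d.$$

Let $p=\Pr(Q\ge1)$. If $p\ge\frac12$ there is nothing to prove. Otherwise put $a=E(Q\mid Q<1)$. Then $0\le E\log Q\le p\log\Lambda+(1-p)\log a$, so

$$a\ge\Lambda^{-p/(1-p)}\ge\Lambda^{-1}.\tag{A.5}$$

Also $1/d=EQ/\Lambda\le p+(1-p)a/\Lambda$, whereas $E\min(Q,1)^2\ge p+(1-p)a^2$. Subtracting,

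$$E\min(Q,1)^2-1/d\ge(1-p)\,a\,(a-\Lambda^{-1})\ge0.\tag{A.6}$$

This proves the lemma. ∎

Apply Lemma 3 to $A$ with $v=Sx/\|Sx\|$, and to $-A$ with $v=S^{-1}x/\|S^{-1}x\|$. Since $S$ commutes with $G$, this verifies the hypothesis of Lemma 1 with $J=H_G$ and $c=1/d$. ∎

### Proof of Theorem 3

Part (a) follows on writing (2.1) and (2.2) in polar coordinates.

For (b), rotate the axes so that $H=\operatorname{diag}(\alpha+\beta,\alpha-\beta)$. This preserves the hypothesis. Put $\Delta=|H|$, $e(\theta)=(\cos\theta,\sin\theta)^T$ and $q(\theta)=\alpha+\beta\cos2\theta$. Then

$$e(\theta)^THe(\theta)=q(\theta),\qquad e(\theta)^TH^{-1}e(\theta)=q(\theta+\pi/2)/\Delta.$$

Of any $k$ equally spaced points on the circle, at least $j$ lie in the arc $[-j\pi/k,j\pi/k]$. So for $j\le k-1$, the $j$th largest of the numbers $q(\theta+l\pi/k)$, $1\le l\le k$, is at least $s_j$. Average (2.1) and (2.3) over these $k$ rotations and discard the smallest term. This gives

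$$kB(H)\ge\sum_{j=1}^{k-1}B(s_jI),\qquad kV(H)\ge\Delta^{-1/2}\sum_{j=1}^{k-1}w(s_j/\Delta),$$

where $w(s)=(4\pi)^{-1}E\chi(\frac12s\|Z\|^2)$. It remains to show that the last expression is at least $\sum_jV(s_jI)$.

For every convex function $\Phi$ on $(0,\infty)$,

$$\frac1{k-1}\sum_{j=1}^{k-1}\Phi(s_j)\le\frac1\pi\int_0^\pi\Phi\{q(\theta)\}\,d\theta.\tag{A.7}$$

This is an instance of an inequality of Berezin (1972). To verify it, let $y_{jl}=(2/k)^{1/2}\sin(jl\pi/k)$. For $1\le j,l\le k-1$ these numbers form an orthogonal matrix. The relation $y_{j,l-1}+y_{j,l+1}=2\cos(j\pi/k)y_{jl}$ gives $\sum_{l=1}^{k-1}y_{jl}y_{j,l+1}=\cos(j\pi/k)$. Hence

$$p_j(\theta)=\pi^{-1}\Big|\sum_{l=1}^{k-1}y_{jl}e^{2il\theta}\Big|^2$$

is a probability density on $[0,\pi]$ under which $q$ has mean $s_j$. Also $\sum_jp_j=(k-1)/\pi$. Summing Jensen's inequality over $j$ gives (A.7).

The function $w$ is concave, and $V(sI)=s^{-1}w(1/s)$ is convex in $s$ by (2.2). Two applications of (A.7) give

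$$\begin{aligned}\sum_jV(s_jI)&\le\frac{k-1}\pi\int_0^\pi\frac{w\{1/q(\theta)\}}{q(\theta)}\,d\theta\\&=\frac{k-1}{\pi\Delta^{1/2}}\int_0^\pi w\{q(\vartheta)/\Delta\}\,d\vartheta\le\Delta^{-1/2}\sum_jw(s_j/\Delta).\end{aligned}$$

The equality uses the periodicity of $q$ and the substitution $e(\vartheta)=H^{1/2}e(\theta)/q(\theta)^{1/2}$. For this substitution $d\vartheta=\Delta^{1/2}q(\theta)^{-1}d\theta$ and $1/q(\theta)=e(\vartheta)^TH^{-1}e(\vartheta)$. ∎

### Proof of Theorem 4

*Construction.* Let $f_0$ be a spherically symmetric density whose characteristic function $\varphi_0$ vanishes outside the unit ball. For example, normalize the square of the Fourier transform of a nonzero real smooth radial function supported in the ball of radius $\frac12$. Put

$$m_{j+1}=\exp(\exp m_j),\qquad\ell_j=\log m_j,\qquad\gamma_j=\ell_j/m_j.$$

Take $m_1\ge3$ so large that $\#\mathcal O\sum_j\gamma_j^2\le1$ and the unit balls centred at $0$ and at the points $m_jo$, $o\in\mathcal O$, are disjoint. Define

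$$f(x)=f_0(x)\Big\{1+\sum_{j\ge1}\gamma_j^2\sum_{o\in\mathcal O}\cos(m_jo^Tx)\Big\}.$$

Since $\mathcal O=-\mathcal O$,

$$\varphi(t)=\varphi_0(t)+\sum_j\gamma_j^2\sum_o\varphi_0(t-m_jo),$$

and the terms have disjoint supports. Thus $f$ is nonnegative, $G$-invariant and has integral one. It has the stated Sobolev regularity because $\sum_j\gamma_j^4m_j^{2s}<\infty$ for $s<2$.

Correspondingly $B=B_0+\sum_{j\ge1}B_j$, where $B_0$ is (2.1) for $f_0$ and

$$B_j(H)=\gamma_j^4(2\pi)^{-d}\sum_o\int|\varphi_0(t)|^2\chi\{\|H^{1/2}(m_jo+t)\|^2\}^2dt.$$

Put $b_j=\gamma_j^4\,\#\mathcal O\int f_0^2$, so that $B_j\le b_j$. Let $W$ be the span of $\mathcal O$ and let $\nu=\dim W$. We now omit the subscript $j$ from $m,\ell,\gamma$, and write $C$ for constants not depending on $j$. Set

$$n_j=\lceil\ell^{\nu-2/3}\gamma^{-d-4}\rceil,\qquad N_j=\lceil\ell^{\nu-1/3}\gamma^{-d-4}\rceil.$$

*A good full matrix.* Let $\Pi$ be the orthogonal projection onto $W\cap u^\perp$, which has dimension $\nu-1$. For $j\ge2$ put $\eta=1/\log\ell=1/m_{j-1}$ and

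$$H_j=\eta^2\{m^{-2}\Pi+\gamma^2(I-\Pi)\}.$$

Since $\|H_j\|=\eta^2\gamma^2$ and $\chi(s)\le s$,

$$\sum_{0\le i<j}B_i(H_j)\le C\eta^4\gamma^4\Big(1+\sum_{1\le i<j}\ell_i^4\Big)=o(b_j).$$

Also $\sum_{i>j}B_i(H_j)\le\sum_{i>j}b_i=o(b_j)$. For each orbit point $o$ orthogonal to $u$, and $\|t\|\le1$, we have $\|H_j^{1/2}(mo+t)\|\le\eta+\eta\gamma\to0$. Hence $B_j(H_j)\le\{\delta+o(1)\}b_j$. Finally, by (2.4),

$$n_j^{-1}V(H_j)\le n_j^{-1}\eta^{-d}\ell^{\nu-1}\gamma^{-d}\le(\log\ell)^d\ell^{-1/3}\gamma^4=o(b_j).$$

Therefore $\inf_{\mathcal F}M_{n_j}\le\{\delta+o(1)\}b_j$.

*Invariant matrices.* Suppose that for some $c>0$ and infinitely many $j$ there is an $H\in\mathcal F_G$, depending on $j$, with $M_{N_j}(H)\le(1-c)b_j$. By (A.2), $\|H\|\le C\gamma^2$ for large $j$.

Since $B_j(H)\le(1-c)b_j$, there are $o\in\mathcal O$ and $t$ with $\|t\|\le1$ for which $\|H^{1/2}(mo+t)\|\le C$. Thus $\|H^{1/2}o\|\le C/m$. By invariance this holds for every $o\in\mathcal O$, and so $x^THx\le C/m^2$ for all unit vectors $x\in W$. Hadamard's inequality, in an orthonormal basis extending one of $W$, gives

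$$|H|\le Cm^{-2\nu}\gamma^{2(d-\nu)}=C\ell^{-2\nu}\gamma^{2d}.$$

By (2.4), $N_j^{-1}V(H)\ge C^{-1}\ell^{1/3}\gamma^4$ for large $j$. This eventually exceeds $b_j$, which is a contradiction. Hence $\inf_{\mathcal F_G}M_{N_j}\ge\{1-o(1)\}b_j$, and (a) follows.

*Normal mixtures.* In the combined integrand of (2.1) and (2.2), the coefficient of $|\varphi|^2$ lies in $[-1,1]$. So for any two square integrable densities $f$ and $\tilde f$, in an obvious notation,

$$\sup_{n,H}|M_n(H;f)-M_n(H;\tilde f)|\le\|f-\tilde f\|_2(\|f\|_2+\|\tilde f\|_2).\tag{A.8}$$

By (a), we may fix $j$ with $N_j\ge\lambda n_j$ and $\inf_{\mathcal F_G}M_{N_j}>r\inf_{\mathcal F}M_{n_j}$. Since $M_n$ decreases in $n$, the inequality in (b) holds for $f$ with $n=n_j$.

Finite normal mixtures approximate $f$ arbitrarily well in $L_2$, since kernel estimates are such mixtures and $\inf_{\mathcal F}M_n\to0$. Averaging a mixture over the finite group $G$ makes it invariant without increasing its distance from $f$. By (A.8), the strict inequality holds for a sufficiently close invariant mixture. ∎

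### Proof of Theorem 5

Let $e_1,\dots,e_d$ be the coordinate vectors.

For (a), combine Theorem 1 with Theorem 4, using the orbit of $(e_1+e_2)/\sqrt2$ and $u=e_1-e_2$. Here $\delta=\frac12$. Part (c) follows from Theorem 3(a).

For (d), an infinite closed group in the plane contains all rotations, so (c) applies. The case $G=\{\pm I\}$ is trivial. A group consisting of $\pm I$ and two reflections is $G_\pm$ in suitable axes. In the remaining cases Theorem 3(b) gives $P(G)\le k/(k-1)$. For the reverse inequality take a unit vector $v$, lying on an axis of reflection if $G$ has one, and take $u\perp v$. The orbit of $v$ has $2k$ points, of which two are orthogonal to $u$. So Theorem 4 applies with $\delta=(k-1)/k$.

For (b), Theorem 2 gives $P(G)\le d$. Suppose that $G$ permutes $d$ orthogonal lines transitively. Then $G$ is finite. Take these lines as axes and adjoin $-I$. Theorem 4 with $\mathcal O=\{\pm e_1,\dots,\pm e_d\}$ and $u=e_1$ gives $P(G)\ge d$.

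Conversely, suppose that $P(G)=d$. If $d=2$, adjoin $-I$. By (d), either $G$ is $G_\pm$ in suitable axes or it has exactly four rotations. In each case it permutes a pair of perpendicular lines transitively.

Now let $d\ge3$. By Lemma 1 and (A.4), the constant in Lemma 3 cannot be increased for this $G$. So there is a sequence of pairs $(A,v)$, as in that lemma, along which $E\min(Q,1)^2\to1/d$. We use the notation of its proof.

Along this sequence $\limsup p\le1/d$, so eventually $p\le\frac25$. Then (A.5) and (A.6) give

$$E\min(Q,1)^2-1/d\ge\tfrac35\Lambda^{-2/3}(\Lambda^{-2/3}-\Lambda^{-1}).$$

Since $\Lambda\ge3$, this forces $\Lambda\to\infty$. The variable $\xi=Q/\Lambda$ lies in $[0,1]$ and has mean $1/d$. Moreover,

$$E\{\xi(1-\xi)\}\le E(1-\xi;\,Q\ge1)+E(\xi;\,Q<1)\le p-1/d+2/\Lambda,$$

so $E\{\xi(1-\xi)\}\to0$.

We can write $\xi=(gy)^TT(gy)$, where

$$y=d^{-1/2}(\Gamma^+)^{1/2}v,\qquad T=\Gamma^{1/2}e^A\Gamma^{1/2}/EQ.$$

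Here $\|y\|\le1$, and $T$ is nonnegative definite with trace one. Pass to a subsequence along which $(y,T)$ converges, and keep the same letters for the limits. The limiting $\xi$ is continuous on $G$, has mean $1/d$ and satisfies $E\{\xi(1-\xi)\}=0$. So it takes only the values 0 and 1.

Choose $g_0$ with $\xi(g_0)=1$. Then $x=g_0y$ must be a unit vector, and $T=xx^T$. Every point of the orbit of $x$ is therefore equal to $\pm x$ or orthogonal to $x$. Applying elements of $G$, we see that any two points of the orbit are collinear or orthogonal. The orbit thus determines a set of mutually orthogonal lines, which $G$ permutes transitively. The random point $gy$ falls on each of them with the same probability $E\xi=1/d$, so there are exactly $d$ lines. ∎

## REFERENCES

Berezin, F. A. (1972). Covariant and contravariant symbols of operators. *Math. USSR-Izv.,* **6,** 1117–1151.

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.,* **12,** 647–702.

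Chacón, J. E. (2009). Data-driven choice of the smoothing parametrization for kernel density estimators. *Can. J. Statist.,* **37,** 249–265.

Chacón, J. E. & Duong, T. (2018). *Multivariate Kernel Smoothing and Its Applications.* Boca Raton: CRC Press.

Duong, T. & Hazelton, M. L. (2003). Plug-in bandwidth matrices for bivariate kernel density estimation. *J. Nonpar. Statist.,* **15,** 17–30.

Dvořák, V. & Klein, O. (2022). Probability mass of Rademacher sums beyond one standard deviation. *SIAM J. Discrete Math.,* **36.** Numbering as in arXiv:2104.10005.

Marron, J. S. & Wand, M. P. (1992). Exact mean integrated squared error. *Ann. Statist.,* **20,** 712–736.

Meshulam, R. (1992). An uncertainty inequality for groups of order $pq$. *European J. Combin.,* **13,** 401–407.

Mostow, G. D. (1955). Some new decomposition theorems for semi-simple groups. *Mem. Amer. Math. Soc.,* **14,** 31–54.

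Wand, M. P. (1992). Error analysis for general multivariate kernel estimators. *J. Nonpar. Statist.,* **2,** 1–15.

Wand, M. P. & Jones, M. C. (1993). Comparison of smoothing parameterizations in bivariate kernel density estimation. *J. Amer. Statist. Assoc.,* **88,** 520–528.

Watson, G. S. & Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.,* **34,** 480–491.
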